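# Shattering of the Tempotron's solution space and the limits of gradual learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tempotron is a model neuron that classifies spike patterns by firing or staying silent. Its storage capacity per synapse is predicted to diverge as $\ln\ln K$, where $K$ is the stimulus duration in units of the integration time. We prove that this divergence is out of reach of gradual or stable learning. We consider many synapses, large $K$, and either Gaussian inputs or Poisson spike trains with no dominant synapse. Above a load that does not depend on $K$, the weight vectors that beat chance by a fixed amount form only clusters of angular diameter $O(\ln\ln K/\sqrt{\ln K})$. Above the same load, no rule with small updates can sustain that accuracy on a stream of patterns, whatever its computing power. No rule that is insensitive to the replacement of one pattern can reach it on a batch. For Gaussian inputs we also prove that exponentially many clusters of exact solutions persist almost up to the predicted capacity, and that below a constant load almost all solutions are connected and both kinds of learning succeed.

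---

The capacity of a neural classifier is usually defined by the existence of suitable synaptic weights. For the Perceptron, which stores two random patterns per synapse [1], existence also settles the question of learning, because the solutions form a convex set. A neuron that reads spike timing is free to choose when to fire, and this freedom destroys convexity. What such a neuron can store and what it can learn may then be very different.

The standard model is the Tempotron of Gütig and Sompolinsky [2]. A pattern consists of $N$ independent input traces $x_i(t)$, and a unit vector $w$ of weights produces the potential

$$U_w(t)=\sum_{i=1}^N w_i\,x_i(t),\qquad 0\le t\le T. \tag{1}$$

The neuron fires if $\max_tU_w(t)$ exceeds its threshold. The traces are filtered by the causal kernel $u(t)\propto e^{-t/\tau_m}-e^{-t/\tau_s}$, with $\int u^2=1$. We fix the ratio $\tau_m/\tau_s>1$ and measure time in units of $\sqrt{\tau_m\tau_s}$, so that the duration is $K=T/\sqrt{\tau_m\tau_s}$.

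For *spiking inputs*, $x_i(t)$ is $\sqrt K\sum_{t_i}u(t-t_i)$ minus its mean, where the $t_i$ form a stationary Poisson process of rate $1/K$. Removing the mean only shifts the threshold. *Gaussian inputs* are the centered stationary Gaussian processes with the same covariance,

$$\rho(t)=\frac{\tau_me^{-|t|/\tau_m}-\tau_se^{-|t|/\tau_s}}{\tau_m-\tau_s}.$$

The task is to classify $P=\lfloor\alpha N\rfloor$ independent patterns. A fair coin labels each one as a target (fire) or a null (stay silent).

Rubin, Monasson and Sompolinsky [3] used extreme value theory (EVT) and replicas to predict the capacity

$$\alpha_c=\frac{\ln\ln K}{2\ln 2}. \tag{2}$$

They also predicted that the solution space is connected at small load and breaks into small clusters well below $\alpha_c$.

This Letter answers three questions raised by that picture. The first is the load at which the breakup occurs. The second is whether it is complete, since a single rare extended cluster could be enough for learning. The last is whether the unbounded advantage (2) over the Perceptron can be acquired by plasticity. We find that the breakup is complete already at a load independent of $K$, and that gradual and stable learning fail above such a load.

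We take $N\to\infty$ at fixed $K$ and $\alpha$, where $\alpha$ may depend on $K$. "With high probability" (whp) refers to this limit. Positive constants $c,C$ may change from line to line. They may depend on $\tau_m/\tau_s$ and on accuracy parameters, but never on $K$, $\alpha$ or $N$.

Let $\theta$ be the median of $\max_tU_w$ for Gaussian inputs. Define the rescaled peak and the rescaled distance by

$$M(w)=\theta\big(\max_tU_w(t)-\theta\big),\qquad d(w,w')=\theta\,|w-w'|.$$

For Gaussian inputs, classical EVT [4] gives, as $K\to\infty$,

$$Ke^{-\theta^2/2}\to2\pi\ln2,\qquad \mathbb P(M\le s)\to G(s)=2^{-e^{-s}}. \tag{3}$$

Thus $\theta\sim\sqrt{2\ln K}$. Distances and diameters refer to $d$, and the overlap $q=w\cdot w'$ satisfies $1-q=d^2/2\theta^2$.

A unit vector is *admissible* if $\max_i|w_i|\le\zeta$. For Gaussian inputs we take $\zeta=1$, which is no restriction. For spiking inputs $\zeta$ is a small number independent of $N$, whereas a typical weight is of order $N^{-1/2}$. An admissible vector is *$\gamma$-good* if, with some threshold, it classifies at least a fraction $\frac12+\gamma$ of the patterns correctly.

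A *chain* is a finite sequence of vectors with steps $d\le1$. The *clusters* of a set are its classes of points joined by chains within the set. Every connected component lies in one cluster.

**Theorem 1 (complete shattering).** *For every $\gamma\in(0,\frac12]$ there is $\alpha_\gamma<\infty$ such that the following holds for all large $K$, for Gaussian inputs and for spiking inputs with some $\zeta=\zeta(K,\gamma)>0$. If $\alpha\ge\alpha_\gamma$, then whp every cluster of $\gamma$-good vectors has diameter at most $(\alpha_\gamma/\alpha)\ln\ln K$.*

The whole sphere has diameter $2\theta\sim\sqrt{8\ln K}$. So above a constant load, no path crosses an appreciable part of weight space while keeping even 51% accuracy. At a fixed fraction of $\alpha_c$, every cluster has $1-q=O(1/\ln K)$, the scale predicted in [3].

Let $\mathcal S$ be the set of unit vectors that classify all patterns correctly with threshold $\theta$. Volumes are normalized so that the sphere has volume one.

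**Theorem 2 (the two phases).** *Consider Gaussian inputs. There is $\alpha_*>0$ such that, for every $\varepsilon>0$, all large $K$ and then all large $N$, each of the following has probability at least $1-K^{-c}$.*

*(a) If $0<\alpha\le\alpha_*$, one connected component of $\mathcal S$ carries all but an exponentially small fraction of its volume. This component contains two vectors of overlap at most $\frac12$.*

*(b) If $\alpha_{1/2}\le\alpha\le(1-\varepsilon)\alpha_c$, all but an exponentially small fraction of the volume of $\mathcal S$ lies in clusters of diameter at most $C$. The number of clusters is at least*

$$\exp N\big(\tfrac12\ln\ln K-\alpha\ln2-C\big). \tag{4}$$

We consider two kinds of learning. In the first, labelled patterns arrive one at a time and the neuron must remember the latest $P$. A rule is *gradual* if, after each arrival, it makes finitely many updates (at least one), each of length $d\le1$. It may use the entire past, independent randomness and unlimited computation. The rule of [2] is gradual, with any rehearsal schedule, if each update changes the presented pattern's potential by a bounded number of standard deviations. Such an update has length $O(N^{-1/2})$.

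In the second kind, a rule maps a batch of $P$ labelled patterns and a random seed to a unit vector. It is *stable* if resampling one randomly chosen labelled pattern, with the seed fixed, changes the output by $o(1)$ in probability. No rate is required.

**Theorem 3 (bounded learnable capacity).** *Under the assumptions of Theorem 1, let $\alpha\ge\alpha_\gamma$.*

*(a) For every gradual rule and every given period of $P\lfloor\ln\ln K\rfloor$ arrivals after the first $P$, whp some update in the period leaves a vector that is not $\gamma$-good for the latest $P$ patterns.*

*(b) For every stable rule, whp the output is not $\gamma$-good.*

*Conversely, for Gaussian inputs, large $K$ and $0<\alpha\le\alpha_*$:*

*(c) There are a stable rule and a gradual rule that whp make no errors, on the batch and after every update of such a period respectively. Both use convex quadratic programs of polynomial size.*

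For Gaussian inputs, the capacity of either kind of learning thus stays between two constants, while the storage capacity diverges.

The closest rigorous result is due to Charbonneau and Michelen [5]. They showed that the space between random spherical obstacles in $n$ dimensions stops percolating at a reduced density of order $n$, rather than $n\ln n$. Their upper bound counts hierarchical families of points along an escape route, a method also used for random interlacements [6]. Lemma 4 below belongs to this tradition. In our problem, nearly half of the constraints may be violated, the targets impose disjunctions over continuous time, and the constraints change along the route.

For the Perceptron with a large negative margin, Montanari, Zhong and Zhou [7] found a logarithmic gap between existence and linear programming, and asked whether it is fundamental. For Perceptron-type models with one Gaussian field per pattern, the reach of message passing and of Lipschitz algorithms is described by stochastic control [8]. Our proof of Theorem 3(b) follows the overlap gap approach [9], and takes a positivity argument and a conditioning idea from Huang and Sellke [10]. Tempotrons with discrete synapses were studied by physics methods in [11].

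We begin the proofs with the joint response of several Tempotrons to one pattern. Lemmas 1, 5 and 6 are Gaussian estimates, proved in the Supplementary Material.

**Lemma 1.** *Consider Gaussian inputs, $s$ in a fixed bounded interval, and large $K$. Let $v_1,\dots,v_m$, with $m\le\ln K$, be unit vectors with nonnegative overlaps. There are independent Poisson variables $\Pi_S$ with means $\lambda_S$, indexed by the nonempty sets $S\subset\{1,\dots,m\}$, such that $\{j:M(v_j)>s\}$ is within $K^{-c}$ in total variation of $\bigcup\{S:\Pi_S\ge1\}$, and*

$$\sum_{S\ni i,j}\lambda_S\le Ce^{-c\,d(v_i,v_j)^2}.$$

Two Tempotrons with overlap $q$ and threshold $\theta$ both fire, or are both silent, with the same probability $(1+\xi(q))/4$. By the Hermite expansion, $\xi(q)=\sum_{k\ge1}\xi_kq^k$ with $\xi_k\ge0$ and $\xi(1)=1$. Lemma 1 with $m=2$ therefore gives

$$|\xi(q)|\le Ce^{-c\theta^2(1-|q|)}+K^{-c}. \tag{5}$$

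This is the decorrelation found in [3]. To exclude all extended clusters we need a version for many vectors at once.

A *sample* $I$ is a subset of a pool of independent patterns. Let $\widehat G_{I,w}$ be the empirical distribution function of the peaks $M_\mu(w)$, $\mu\in I$, and set

$$\Delta_I(w)=\sup_s|\widehat G_{I,w}(s)-G(s)|.$$

A family of $m\le\sqrt{\ln K}$ unit vectors, of diameter at most $\theta$, is *$R$-sparse* if every subfamily of $k\ge2$ vectors has diameter at least $Rk^{2/3}$.

**Lemma 2.** *Let $1/\epsilon\ge2$ be an integer. There is $R$ such that the following holds for large $K$ and, for spiking inputs, small enough $\zeta$. For any fixed $R$-sparse family with $\|v_j\|_\infty\le2\zeta$, and any fixed samples $I_1,\dots,I_m$ of size at least $n$, which may overlap,*

$$\mathbb P\big(\Delta_{I_j}(v_j)>2\epsilon\ \text{for all }j\big)\le(2/\epsilon)^m\,e^{-\epsilon^3mn/4}.$$

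*Proof.* Let $s$ be one of the levels $G^{-1}(k\epsilon)$, with $k$ an integer and $0<k<1/\epsilon$. We first show that, for one pattern and either sign,

$$\mathbb E\exp\Big(\pm\epsilon\sum_{j}\big(\mathbf 1\{M(v_j)\le s\}-G(s)\big)\Big)\le e^{\epsilon^2m/2}. \tag{6}$$

Start with Gaussian inputs. Assign each set $S$ with $|S|\ge2$ to a pair $i,j$ realizing its diameter $d_{ij}$. Sparsity and Lemma 1 give

$$\eta:=\frac1m\sum_{|S|\ge2}\lambda_Se^{|S|}\le\frac Cm\sum_{i<j}e^{-cd_{ij}^2+(d_{ij}/R)^{3/2}}.$$

The $k$th nearest neighbor of any $v_i$ is at distance at least $Rk^{2/3}/2$. Hence $\eta\to0$ as $R\to\infty$, uniformly in $K$ and in the family.

In the Poisson representation, the number of $j$ with $M(v_j)>s$ lies between $n_1$ and $n_1+n_2$, where

$$n_1=\sum_j\mathbf 1\{\Pi_{\{j\}}\ge1\},\qquad n_2=\sum_{|S|\ge2}|S|\,\Pi_S.$$

We have $\mathbb Ee^{n_2}\le e^{\eta m}$. The variable $n_1$ is a sum of independent indicators, and by (3) its mean is within $(\eta+o_K(1))m$ of $(1-G(s))m$. By the Cauchy–Schwarz and Hoeffding inequalities, the left side of (6) is at most

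$$e^{(\epsilon^2/4+\eta+o_K(1))m}+e^mK^{-c}.$$

This is at most $e^{\epsilon^2m/3}$ for large $R$ and $K$.

For spiking inputs, fix $K$ and suppose that (6) fails along a sequence with $\zeta\to0$. Pass to a subsequence on which $m$, $s$ and the sign are constant and the overlaps converge. The potentials converge jointly in law in $C[0,K]$ to those of an $R$-sparse family with Gaussian inputs. Indeed, Lindeberg's theorem gives the finite-dimensional limits, and $\mathbb E(U(t)-U(t'))^2\le(t-t')^2$ gives tightness. The limiting peaks have no atoms, by (S2) below, so this contradicts the bound $e^{\epsilon^2m/3}$.

If $\Delta_{I_j}(v_j)>2\epsilon$, then $\pm(\widehat G_{I_j,v_j}(s)-G(s))\ge\epsilon$ for one of our levels and one sign. There are at most $(2/\epsilon)^m$ assignments of levels and signs. In each, some set $B$ of at least $\epsilon m/2$ indices shares the same choice. For each pattern $\mu$, apply (6) to the sparse subfamily $\{j\in B:\mu\in I_j\}$, and multiply over $\mu$. Markov's inequality bounds the probability of the assignment by $\exp(-\frac12\epsilon^2\sum_{j\in B}|I_j|)$. ∎

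A cluster may have arbitrarily small volume, so a bound on expected volumes does not immediately apply to it. The next lemma uses the convexity of the peak to show that atypical peak statistics always occupy a sizable volume. Call a pattern *regular* if $\max_t|x(t)|\le2\sqrt N$, and a sample regular if all its patterns are.

**Lemma 3.** *For every $\beta\in(0,1)$ there are $c>0$ and an integer $1/\epsilon\ge2$ such that the following holds for large $K$ and then large $N$. If $I$ is regular, $w$ is admissible and $\Delta_I(w)\ge\beta$, then the unit vectors $v$ with*

$$d(v,w)\le\tfrac12,\qquad\|v\|_\infty\le2\zeta,\qquad\Delta_I(v)>2\epsilon$$

*have volume at least $(c/\theta)^{N-1}$.*

*Proof.* The patterns are fixed in this proof. Put $\delta=2\epsilon$, let $g$ be a standard Gaussian vector, and define

$$v_k=w+\frac{k\delta}{\theta\sqrt N}\,g,\qquad a^k_\mu=\mathbb E_gM_\mu(v_k),\qquad k=0,1,2.$$

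The function $M_\mu$ is convex on $\mathbb R^N$, so

$$0\le a_\mu^1-a_\mu^0\le a_\mu^2-a_\mu^1. \tag{7}$$

By regularity, $M_\mu(v_k)$ is $4\delta$-Lipschitz in $g$, so its standard deviation is at most $4\delta$.

For $k=1,2$, whp $1\le|v_k|\le1+3\delta^2/\theta^2$. The unit vector $\hat v_k=v_k/|v_k|$ satisfies $M_\mu(v_k)+\theta^2=|v_k|\,(M_\mu(\hat v_k)+\theta^2)$. Since $G'(s)$ and $sG'(s)$ are bounded, normalization changes $G(M_\mu)$ by at most $C\delta^2$. By Markov's inequality, with probability at least $\frac34$, the average over $\mu\in I$ of $|G(M_\mu(\hat v_k))-G(a^k_\mu)|$ is at most $C\delta$. The constants $C$ in this proof are absolute.

Suppose that $\mathbb P_g(\Delta_I(\hat v_k)\le\delta)\ge\frac12$ for both $k=1$ and $k=2$. Then the empirical laws of $G(a^1_\mu)$ and of $G(a^2_\mu)$ are both within $C\delta$ of the uniform law in the Wasserstein distance $W_1$. So the nonnegative numbers $G(a_\mu^2)-G(a_\mu^1)$ have average at most $C\delta$.

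Put $\eta=\beta^2/16$, and let $\kappa>0$ be the minimum of $G'$ on $[G^{-1}(\eta),G^{-1}(1-\eta)+1]$. If $G(a_\mu^1)\in[\eta,1-\eta]$, then (7) and $G'\le1$ give

$$0\le G(a^1_\mu)-G(a^0_\mu)\le\min(1,a^2_\mu-a^1_\mu)\le\frac{G(a^2_\mu)-G(a^1_\mu)}{\kappa}.$$

The other patterns form a fraction at most $4\eta+C\delta/\eta$. The empirical law of $G(a_\mu^0)=G(M_\mu(w))$ is therefore within $\beta^2/4+C\delta(1/\eta+1/\kappa)$ of uniform in $W_1$. But $\Delta_I(w)\ge\beta$ forces this distance to be at least $\beta^2/2$. For small $\delta$, depending only on $\beta$, this is a contradiction.

Hence, for $k=1$ or $k=2$, we have $\Delta_I(\hat v_k)>\delta$ with probability at least $\frac12$. Whp also $d(\hat v_k,w)\le3\delta\le\frac12$, $\|\hat v_k\|_\infty\le2\zeta$ and $|v_k|\le2$. The density of $v_k$ is at most $(N\theta^2/2\pi\delta^2)^{N/2}$, and the ball of Euclidean radius 2 has Lebesgue measure at most $(8\pi e/N)^{N/2}$. The required set thus has volume at least $\frac14(\delta/4\theta)^N$. ∎

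We now need to select a sparse family from an arbitrary path. Consecutive points of a chain are cheap to specify, but the path may fold and leave them strongly correlated. Distant points are nearly independent, but each is costly to specify. The following construction gives sparsity at a bounded average cost per point.

**Lemma 4.** *Let $\Gamma$ be a path in $\mathbb R^N$, started at $w_0$ and stopped when it first reaches distance $L\ge0$ from $w_0$. Let $r>0$ and $r_j=4^jr$. There are finite sets $\{w_0\}=V_J\subset\dots\subset V_0\subset\Gamma$ with the following properties, where $m=|V_0|$.*

*(i) $m\ge\max(1,L/3r)$ and $|V_j|\le2^{-j}m$.*

*(ii) For $j<J$, each point of $V_j$ is within $r_{j+1}$ of $V_{j+1}$.*

*(iii) Every subset of $V_0$ with $k\ge2$ points has diameter at least $rk^{2/3}/50$.*

*Proof.* Choose *markers* on $\Gamma$ at distances $0,3r,6r,\dots$ from $w_0$, up to $L$. Let $J\ge0$ be the least integer with $r_J>L$. We build $V_j$ from $V_{j+1}$ in two stages. First, give each point a *companion* on $\Gamma$ at distance exactly $r_j/2$. This is possible because $\Gamma$ has diameter at least $L\ge r_j$. Then, as long as some marker is at distance at least $r_j$ from all chosen points, add it.

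By induction, distinct points of $V_j$ are at least $r_j/2$ apart, $|V_j|\ge2|V_{j+1}|$, and each marker is within $r_j$ of $V_j$. Since markers are at least $3r$ apart, this proves (i) and (ii).

For (iii), let $S\subset V_0$ have diameter $D\ge r/2$, and let $i$ be the least integer with $r_i>6D$. Then $4^i\le24D/r$. Put $V_i=V_J$ if $i>J$. Each point of $S$ descends, through companion steps at levels below $i$, from a point of $V_i$ or from a marker. It lies within $r_i/6$ of this ancestor, and each ancestor has at most $2^i$ such descendants, counting itself.

The ancestors of $S$ form a set of diameter less than $r_i/2$. They therefore include at most one point of $V_i$ and at most $1+4^i/6$ markers. Hence $|S|\le3\cdot8^i\le3(24D/r)^{3/2}$, which gives (iii). ∎

These lemmas combine into the estimate behind all our impossibility results.

**Proposition.** *For every $\gamma$ there are $c_\gamma>0$ and $\alpha_\gamma\ge\max(1,4/c_\gamma)$ such that the following holds for large $K$, suitable $\zeta$, $\alpha\ge\alpha_\gamma$ and large $N$. Fix at most $N^2$ samples, each of size at least $P/4$. Call an admissible $w$ atypical if $\Delta_I(w)\ge\gamma/2$ for some regular sample $I$ among them. Fix a unit vector $a$, and numbers $D\ge0$ and $0\le L\le(\ln K)^{1/3}$. The probability that some chain of atypical vectors starts within $D$ of $a$ and ends at distance at least $L$ from its start is at most*

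$$\exp N\big[\ln(1+D)-c_\gamma\,\alpha\,(1+L)\big]. \tag{8}$$

*Proof.* Take $\epsilon$ from Lemma 3 with $\beta=\gamma/2$. Take $R$ and $\zeta$ from Lemma 2, and put $r=50(R+2)$. Suppose that such a chain exists. Join its points by segments and apply Lemma 4.

Each point $p\in V_0$ is within $\frac12$ of an atypical vector. By Lemma 3, there are a sample $I_p$ and a set, of volume at least $(c/\theta)^{N-1}$, of unit vectors $v_p$ within 1 of $p$, with $\|v_p\|_\infty\le2\zeta$ and $\Delta_{I_p}(v_p)>2\epsilon$. Property (iii) gives $m\le\max(1,L^{3/2})\le\sqrt{\ln K}$, and shows that every family $(v_p)$ chosen from these sets is $R$-sparse.

Record $m$, the samples $I_p$, and, for each $p\in V_j\setminus V_{j+1}$, its level $j$ and the index of a parent in $V_{j+1}$ given by (ii). At fixed $K$ there are only polynomially many such records.

Fix a record. Let $\Omega$ be the deterministic set of $R$-sparse families with $\|v_p\|_\infty\le2\zeta$, whose root is within $1+D$ of $a$, and in which each point of level $j$ is within $2r_{j+1}$ of its parent. A cap of radius $b$ has volume at most $(b/\theta)^{N-1}$. By (i),

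$$\sum_j|V_j|\ln(2r_{j+1})\le m\sum_j2^{-j}\ln(2r_{j+1})\le Cm.$$

Integrating from the finest level to the root gives

$$\operatorname{vol}(\Omega)\le\big[(1+D)(C/\theta)^m\big]^{N-1}.$$

Consider the part of $\Omega$ where $\Delta_{I_p}(v_p)>2\epsilon$ for all $p$. Lemma 2 bounds its expected volume, and a chain with this record forces its volume to be at least $(c/\theta)^{m(N-1)}$. By Markov's inequality, such a chain has probability at most

$$(2/\epsilon)^m\big[(1+D)\,C^m\big]^{N-1}e^{-\epsilon^3mP/16}.$$

The powers of $\theta$ have cancelled. For $\alpha$ above a constant depending only on $\gamma$, we can sum over records and use $m\ge(1+L)/(1+3r)$. This gives (8) with $c_\gamma=\epsilon^3/(32(1+3r))$. ∎

Call a batch *regular* if all its patterns are regular and each class contains at least $(\frac12-\frac\gamma8)P$ patterns. A single pattern is irregular with probability $O(N^{-2})$. Indeed, $Z(t)=|x(t)|^2/N-1$ and its derivative are averages of $N$ independent centered variables with finite moments, and $\max Z^4\le C\int_0^K(Z^4+\dot Z^4)\,dt$. Together with Hoeffding's inequality for the labels, this shows that whp all windows of $P$ patterns in a stream of length $O(N)$ are regular.

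Delete at most $\gamma P/8$ patterns from a regular batch, and let $I^+$ and $I^-$ be the remaining targets and nulls. Both have size at least $P/4$. If $\Delta_{I^+}(w)$ and $\Delta_{I^-}(w)$ are below $\gamma/2$, then a threshold at any level $s$ of $M$ classifies correctly at most

$$\tfrac\gamma8P+|I^-|\big(G(s)+\tfrac\gamma2\big)+|I^+|\big(1-G(s)+\tfrac\gamma2\big)\le\big(\tfrac12+\tfrac{3\gamma}4\big)P \tag{9}$$

patterns of the batch. Every $\gamma$-good vector is therefore atypical for $I^+$ or $I^-$.

*Proof of Theorem 1.* Condition on the labels, and take the two classes as the samples. Apply (8) with $D=2\theta$ and $L=(\alpha_\gamma/\alpha)\ln\ln K$. The bracket is at most $\ln(1+2\theta)-4\ln\ln K$, which is negative. ∎

Theorem 1 alone does not obstruct learning, because a rule might stay inside one small region while the patterns change. But a rule that moves little has a predictable position, and (8) then forces it to move still less.

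*Proof of Theorem 3(a).* Split the period into $n=\lfloor\ln\ln K\rfloor$ epochs of $P$ arrivals, numbered from 0. Let $a_i$ be the vector at the start of epoch $i$, and let $L_i$ be the largest distance from $a_i$ reached during that epoch. Let $\mathcal E$ be the event that, after every update, the current batch is regular and the current vector is $\gamma$-good for it. Put

$$D_0=2\theta,\qquad D_i=\tfrac12\ln(1+D_{i-1}).$$

For $i\ge1$, condition on all labels, on the rule's randomness, and on the patterns received before epoch $i-1$. This fixes $a_{i-1}$. The batches at the start of epoch $i$ and during it contain none of those patterns. Take their classes as the samples, keeping only batches with balanced labels.

On $\mathcal E$, the trajectory in epoch $i$ is an atypical chain that starts within $L_{i-1}$ of $a_{i-1}$. By (8),

$$\mathbb P(\mathcal E,\ L_{i-1}\le D_{i-1},\ L_i>D_i)\le e^{N[2D_i-4(1+D_i)]}\le e^{-N}.$$

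We always have $L_0\le D_0$. Also $D_1\le\ln\ln K$ and $D_i\le D_{i-1}/2$, so $D_{n-2}\le1$ for large $K$. In the last epoch, (8) with $D=1$ and $L=0$ gives $\mathbb P(\mathcal E,\ L_{n-2}\le1)\le e^{-N}$. Altogether,

$$\mathbb P(\mathcal E)\le ne^{-N}. \tag{10}$$

All batches are regular whp, and the claim follows. ∎

*Proof of Theorem 3(b).* Call a batch successful if it is regular and the rule's output is $\gamma$-good. Suppose that the success probability stays bounded below along a subsequence. By Markov's inequality, we can fix the seed so that this probability is at least some $p>0$, while one replacement changes the output by $o(1)$ in mean.

Choose $b\to\infty$, with $b\le\sqrt N$, so slowly that $b$ successive random replacements still change the output by $o(1)$ in mean. These $b$ replacements define one step of a stationary reversible Markov chain on batches. Its transition operator is a power of an average of orthogonal projections, so it is positive semidefinite. Two consecutive batches are therefore both successful with probability at least $p^2$.

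Restrict the transition kernel to steps between successful batches whose outputs satisfy $d\le1$. The resulting operator $\mathsf T$ is self-adjoint, and $\langle1,\mathsf T1\rangle\ge p^2/2$ for large $N$. For even $k$, Jensen's inequality for the spectral measure gives

$$\langle1,\mathsf T^k1\rangle\ge(p^2/2)^k. \tag{11}$$

The left side is the probability that $k$ consecutive steps are all of the restricted kind.

Let an epoch consist of $2\lceil C'P/b\rceil$ steps. For large $C'=C'(\gamma)$, it leaves more than $\gamma P/8$ patterns unreplaced with probability at most $2^P(1-\gamma/8)^{C'P}\le e^{-N}$.

Condition on the replaced positions, and suppose that none of $n=\lfloor\ln\ln K\rfloor$ consecutive epochs has this defect. The proof of (10) then applies, once we delete from the samples of epoch $i$ the patterns already present at the start of epoch $i-1$. This deletion is allowed by (9). So $n$ epochs of restricted steps have probability at most $2ne^{-N}$. They comprise only $o(N)$ steps, so (11) bounds the same probability below by $e^{-o(N)}$. This is a contradiction. ∎

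The remaining proofs concern Gaussian inputs. The first ingredient says that the volume of solutions is not much below its mean.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. For large $K$, $0<\alpha\le(1-\varepsilon)\alpha_c$ and large $N$, with probability at least $1-K^{-c}$,*

$$\operatorname{vol}(\mathcal S)\ge2^{-P}e^{-K^{-c}N}.$$

*Proof of Theorem 2(b).* For a fixed $w$, apply (8) with $\gamma=\frac12$, $a=w$, $D=0$ and the constant $L=3/c_{1/2}$. Consider the event that the batch is regular, $w\in\mathcal S$, and the cluster of $w$ reaches distance $L$ from $w$. Its probability is at most $e^{-3\alpha N}\le2^{-P}e^{-2N}$.

Whp the vectors $w$ with this property have volume at most $2^{-P}e^{-N}$. By Lemma 5, this is an exponentially small fraction of $\operatorname{vol}(\mathcal S)$. Every other solution lies in a cluster of diameter at most $2L$ and volume at most $(L/\theta)^{N-1}$. Dividing the volumes gives (4). ∎

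At small load, a typical vector can be turned into a solution by a short displacement. Let $t_\mu(a)$ be the first time at which $U_a^\mu$ attains its maximum.

**Lemma 6.** *There is $\alpha_*\in(0,\frac1{20}]$ such that the following holds for large $K$, large $N$ and at most $2\alpha_*N$ patterns. Fix a plane $E$ and unit vectors $a,a'\in E$ with $|a-a'|\le\theta^{-2}$. Except with probability $e^{-N/5\theta^4}$, there is $z\perp E$ with $|z|\le1/2\theta$ such that*

$$\begin{aligned}U^\mu_{a+z}(t)&\le\theta-1/\theta&&\text{for all nulls and all }t,\\ U^\mu_{a+z}(t)&\ge\theta+1/\theta&&\text{for all targets and }t\in\{t_\mu(a),t_\mu(a')\}.\end{aligned} \tag{12}$$

*This remains true if the law of each pattern is reweighted by a density at most 5 that depends only on its label and on its projection onto $E$.*

*Proof of Theorem 2(a).* For a unit vector $a$, let $\mathcal C(a)$ be the set of $v$ with $a\cdot v>0$ such that

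$$\max_tU_v^\mu(t)\le\theta\,a\cdot v\ \ \text{for nulls},\qquad U_v^\mu(t_\mu(a))>\theta|v|\ \ \text{for targets}.$$

This is a convex cone, and its unit vectors form a connected subset of $\mathcal S$. It contains $a$ whenever $a\in\mathcal S$. The vector $a+z$ of Lemma 6 lies in both $\mathcal C(a)$ and $\mathcal C(a')$.

Fix $w,w'$ with $|q|\le\frac12$, and condition on both being solutions. By (5), this event has probability at most $4^{-P}e^{K^{-c}N}$, and the conditioning reweights each pattern by a density at most 5. Divide the arc from $w$ to $w'$ into at most $3\theta^2$ pieces of Euclidean length at most $\theta^{-2}$. By Lemma 6, the cones of consecutive division points all intersect, except with conditional probability $3\theta^2e^{-N/5\theta^4}$. When they do, they join $w$ to $w'$ inside $\mathcal S$.

Pairs with $|q|>\frac12$ have volume at most $2e^{-N/8}$. So the expected volume of pairs of solutions that have $|q|>\frac12$, or are not joined in this way, is at most $4^{-P}e^{-N/6\theta^4}$. By Markov's inequality and Lemma 5, with the stated probability these pairs form a fraction at most $e^{-N/7\theta^4}$ of $\mathcal S\times\mathcal S$. By Fubini's theorem, some $w\in\mathcal S$ is joined to, and has overlap at most $\frac12$ with, all but this fraction of $\mathcal S$. ∎

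*Proof of Theorem 3(c).* Fix $E$ and $a=a'$. Given the peak times $t_\mu(a)$, minimize $|z|^2$ over $z\perp E$ subject to (12), imposing the null constraints only on a time grid of mesh $N^{-4}$. Output the direction of $a+z$ if $|z|\le1/2\theta$, and output $a$ otherwise.

By Lemma 6, whp the first case occurs for all of $O(N)$ batches. By Markov's inequality, whp every pattern involved satisfies $\int_0^K|\dot x^\mu|^2dt\le N^3$. The potential then varies by at most $2N^{-1/2}$ between grid points, so the output lies in $\mathcal S$. All outputs are within $d=\frac12$ of $a$. Solving the program after each arrival is therefore a gradual rule.

For the stable rule, use the seed to append a number of extra random labelled patterns, chosen uniformly from $0,\dots,P-1$. Let $z_n$ be the minimizer for $n$ patterns, with $|z_n|=\infty$ if there is none. The numbers $F_n=\mathbb E\min(|z_n|^2,1)$ are nondecreasing in $n$.

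If $z_{n-1}$ is obtained by deleting one pattern, the projection inequality gives $|z_n-z_{n-1}|^2\le|z_n|^2-|z_{n-1}|^2$. The expectation of the left side on the event $|z_n|\le1/2\theta$ is thus at most $F_n-F_{n-1}$. Its average over $P\le n<2P$ is at most $1/P$. A replacement is a deletion followed by an insertion, so the rule is stable. ∎

In conclusion, for Gaussian inputs, longer stimuli let the Tempotron store more and more patterns per synapse, but the number it can learn gradually or stably stays bounded. The same ceiling holds for Poisson spike trains when no synapse dominates. Our theorems do not cover spiking neurons with a few dominant synapses. Nor do they exclude an unstable search that passes through chance performance on its way to a distant cluster. The constants are not optimized, and it remains open whether the connected and shattered phases meet at a single sharp load.

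## Supplementary Material

All inputs here are Gaussian. We use Gaussian concentration, Dudley's entropy bound, and two facts about the maximum of a unit-variance potential $U$. Rice's formula [4] gives, for an interval $J$ and $b\ge0$,

$$\mathbb P(\max_JU>b)\le(1+|J|)\,e^{-b^2/2}. \tag{S1}$$

For any compact set $J$ of times, Theorem 2.1 of [12] gives

$$\mathbb P(|\max_JU-b|\le\delta)\le4\delta\,(1+\mathbb E\max_JU). \tag{S2}$$

The covariance $\rho$ is positive, decreasing in $|t|$ and exponentially decaying. It satisfies $c\min(t^2,1)\le1-\rho(t)\le t^2/2$.

*Proof of Lemma 1.* Put $b=\theta+s/\theta$, so that $e^{-b^2/2}\le C/K$. Divide $[0,K]$ into $B=\lceil K^{1-\kappa}\rceil$ blocks of length $\ell=K/B$, where $\kappa>0$ is a small constant.

Write the inputs as white noise filtered by $u$. For each block, replace the noise that precedes it by an independent copy. The blocks become independent, and the law within each is unchanged. At time $t$ into a block, a potential changes by $g_1e^{-t/\tau_m}+g_2e^{-t/\tau_s}$, where $g_1,g_2$ are Gaussian with bounded variances. Except with probability $1/K$, all these changes are below $1/K$ for $t\ge\theta^4$.

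By (S1), the probability that either version of a potential exceeds $b$ in the first $\theta^4$ time units of some block is at most $K^{-c}$. By (S2), the same bound holds for the probability that its maximum over the remaining times is within $1/K$ of $b$. So the modification changes $\{j:M(v_j)>s\}$ with probability at most $K^{-c}$.

Let $\lambda_S$ be $B$ times the probability that $S$ is exactly the set of potentials exceeding $b$ in one block. A block yields a nonempty set with probability $p\le Cm\ell/K$. Replacing the counts of blocks by independent Poisson variables costs at most $Bp^2\le K^{-c}$ in total variation.

It remains to bound the probability that two potentials, of overlap $q\ge0$ and distance $d$, both exceed $b$ in one block. On that event, $Y(t,t')=U_{v_i}(t)+U_{v_j}(t')$ exceeds $2b$ somewhere. Cut the domain of $Y$ into $\lceil\ell\theta\rceil^2$ equal squares. On a square where the least value of $|t-t'|$ is $h$, the largest variance of $Y$ is $\sigma^2=2+2q\rho(h)$.

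Let $Y_0$ be the value of $Y$ at a point of the square attaining this variance. Write $Y=fY_0+Y'$, where $f$ is deterministic and $Y'$ is independent of $Y_0$. All covariances are nonnegative, so $0\le f\le1$. The field $Y'$ vanishes at that point and is 2-Lipschitz in $L^2$. Hence $\Xi=\theta\max Y'\ge0$ has uniformly sub-Gaussian tails.

The normal tail $\Psi$ obeys $\Psi(y-z)\le\Psi(y)e^{(y+1)z}$ for $y,z\ge0$. On this square, therefore,

$$\mathbb P(\max Y>2b)\le2\,\Psi(2b/\sigma)\,\mathbb Ee^{C\Xi}\le\frac C\theta\,e^{-b^2/(1+q\rho(h))}\le\frac{C}{\theta K}\,e^{-cd^2-c\theta^2\min(h^2,1)}.$$

The last step uses $1/(1+q\rho)\ge\frac12+\frac18(1-q)+\frac18(1-\rho)$. The sum over squares is at most $C(\ell/K)\,e^{-cd^2}(1+\ell\theta e^{-c\theta^2})$. The last factor is bounded if $\kappa$ is small. Multiplying by $B$ completes the proof. ∎

*Proof of Lemma 5.* We use a weighted second moment, in the spirit of [13]. Let $A_+$ and $A_-$ be the events of firing and silence at threshold $\theta$. Each has probability $\frac12$. Let $\mathcal H$ be the closed linear span of the variables $U(t)$ in $L^2$. By (5), $\xi_1\le2\xi(\frac12)\le K^{-c}$, so $|\mathbb E\mathbf 1_{A_\pm}h|\le K^{-c}\|h\|$ for all $h\in\mathcal H$.

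The event $|h|\ge\|h\|/4$ has probability at least $\frac34$, so it meets $A_\pm$ in probability at least $\frac14$. For $\|h\|\le1$, the nonnegative quantity $e^h-1-h$ is at least $c\|h\|^2$ on this event. Hence

$$\mathbb E\,\mathbf 1_{A_\pm}e^h\ge\tfrac12-K^{-c}\|h\|+c\|h\|^2.$$

The left side is convex and continuous in $h$, and equals $\frac12$ at $h=0$. It thus has a minimizer $h_\pm$ with $\|h_\pm\|\le K^{-c}$.

Let $\psi_\pm$ be $\mathbf 1_{A_\pm}e^{h_\pm}$ normalized to have mean one. It is orthogonal to $\mathcal H$ by minimality, and it is within $K^{-c}$ of $2\cdot\mathbf 1_{A_\pm}$ in $L^2$. For a random label $y$ and vectors of overlap $q$, write

$$\mathbb E\,\psi_y(U_w)\psi_y(U_{w'})=1+\tilde\xi(q).$$

The series $\tilde\xi$ has nonnegative coefficients and starts at order $q^2$. On $[0,1]$ it is at most $\xi+K^{-c}$.

The variable $Z=\int\prod_\mu\psi_{y_\mu}(U_w^\mu)\,dw$ has mean one, and

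$$\mathbb EZ^2\le\sqrt{\frac N{2\pi}}\int_{-1}^1(1-q^2)^{(N-3)/2}\big(1+\tilde\xi(|q|)\big)^P\,dq.$$

We split the integral into three ranges.

- For $|q|\le\frac12$, we have $\alpha\tilde\xi(|q|)\le4\alpha\tilde\xi(\frac12)\,q^2\le K^{-c}q^2$. This range contributes at most $1+K^{-c}$ for large $N$.
- For $\frac12\le|q|\le1-\theta^{\varepsilon-2}$, (5) gives $\alpha\tilde\xi\le\frac1{10}$. Since $\frac1{10}<\frac12\ln\frac43$, the contribution is exponentially small.
- In the remaining range, the integrand is at most $(2\theta^{\varepsilon-2})^{(N-3)/2}(2+K^{-c})^P$. This is exponentially small because $2^\alpha\le\theta^{1-\varepsilon}$.

By Chebyshev's inequality, $Z\ge\frac12$ with probability at least $1-K^{-c}$.

Finally, $Z\le(2+K^{-c})^Pe^{|H|}\operatorname{vol}(\mathcal S)$, where $H_i=\sum_\mu h_{y_\mu}(x_i^\mu)$. Given the labels, the $H_i$ are independent centered Gaussians of variance at most $PK^{-c}$. Thus whp $|H|\le K^{-c}N$, and the lemma follows. ∎

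*Proof of Lemma 6.* Condition on the labels and on the projections onto $E$. With $z=z'/2\theta$, the constraints (12) read $z'\cdot X(j)\le b(j)$, where $j$ runs over a compact index set. The function $b$ is now deterministic, and $X$ has $N-2$ independent, identically distributed, centered Gaussian coordinates.

Write $X(\pi)$ and $b(\pi)$ for averages under a probability measure $\pi$ on the index set. By the minimax theorem, there is no solution with $|z'|\le1$ exactly when $\min_\pi[\,|X(\pi)|+b(\pi)]<0$. Gordon's comparison inequality [14], applied to finite subsets of a dense set of measures, gives

$$\mathbb P\big(\min_\pi[\,|X(\pi)|+b(\pi)]<0\big)\le2\,\mathbb P\big(\min_\pi[\sigma(\pi)\chi-g(\pi)+b(\pi)]\le0\big).$$

Here $g$ is a copy of one coordinate of $X$, $\sigma(\pi)>0$ is the standard deviation of $g(\pi)$, and $\chi^2$ is an independent chi-squared variable with $N-2$ degrees of freedom.

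If $g+\eta\le b$ for some $\eta$ of Cameron–Martin norm less than $\chi$, the minimum on the right is positive. Let $g^\mu$ be independent copies of the input process. Let $Q_\mu$ be the least Cameron–Martin norm of a function $\eta$ for which $U_a^\mu+(g^\mu+\eta)/2\theta$ satisfies the constraints of pattern $\mu$. After averaging over the conditioning, the failure probability is at most $2\,\mathbb P(\sum_\mu Q_\mu^2\ge\chi^2)$. We claim that

$$\mathbb EQ_\mu^2\le C,\qquad\mathbb P(Q_\mu>y)\le Ce^{-cy^2/\theta^2}. \tag{S3}$$

Reweighting costs at most a factor 5 in these bounds, so we may ignore it.

For a null pattern, let $e_k$ be the positive part of the maximum of $2\theta(U_a-\theta+1/\theta)+g^\mu$ on $[k,k+1]\cap[0,K]$. The process $U_a+g^\mu/2\theta$ has covariance $(1+1/4\theta^2)\rho$, so (S1) gives $\mathbb P(e_k>y)\le CK^{-1}e^{-y/3}$. The function

$$\eta=-\sum_ke_k\,\rho(\cdot-k)/\rho(1)$$

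enforces the constraints, and its squared norm is at most $C\sum_ke_k^2$. Thus $\mathbb EQ_\mu^2\le C$. As a distance to a set, $Q_\mu$ is $3\theta$-Lipschitz under Cameron–Martin shifts of $(U_a,g^\mu)$. Gaussian concentration gives the tail bound.

For a target with peak times $t,t'$, take $\eta=e\,[\rho(\cdot-t)+\rho(\cdot-t')]$, where

$$e=2+2|M(a)|+2|M(a')|+2\theta\max|U_{a-a'}|+|g^\mu(t)|+|g^\mu(t')|.$$

Then $Q_\mu\le2e$. The last three terms have uniformly sub-Gaussian tails, because $|a-a'|\le\theta^{-2}$ and $g^\mu$ is independent of $t,t'$. The variable $M$ is $\theta$-Lipschitz with median zero, so it obeys the tail bound in (S3).

For its second moment, (S1) gives $\mathbb P(M>s)\le Ce^{-s}$ for $s\ge0$. Let $\Phi=1-\Psi$. By Ehrhard's inequality, used as in [15], the function $s\mapsto\Phi^{-1}(\mathbb P(M\le s))$ is concave. It vanishes at 0 and is at least 1 at some constant $s_1$. Hence $\mathbb P(M\le-s)\le\Psi(s/s_1)$ for $s\ge0$. So $\mathbb EM^2\le C$, and (S3) is proved.

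Put $\lambda=\theta^{-4}$. By (S3),

$$\mathbb Ee^{\lambda Q_\mu^2}\le1+\lambda\,\mathbb EQ_\mu^2+\lambda^2\,\mathbb E\big[Q_\mu^4e^{\lambda Q_\mu^2}\big]\le1+C\lambda.$$

The $Q_\mu$ are independent. For small enough $\alpha_*$ we obtain $\mathbb P(\sum_\mu Q_\mu^2\ge N/2)\le e^{-N/4\theta^4}$. Since $\mathbb P(\chi^2\le N/2)\le e^{-cN}$, the lemma follows. ∎

## References

[1] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965); E. Gardner, J. Phys. A **21**, 257 (1988).

[2] R. Gütig and H. Sompolinsky, Nat. Neurosci. **9**, 420 (2006).

[3] R. Rubin, R. Monasson, and H. Sompolinsky, Phys. Rev. Lett. **105**, 218102 (2010).

[4] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes* (Springer, 1983), Chaps. 7 and 8.

[5] P. Charbonneau and M. Michelen, *On the critical value of void percolation in high dimensions*, arXiv:2611.07196.

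[6] B. Ráth, Electron. Commun. Probab. **20**, no. 3 (2015).

[7] A. Montanari, Y. Zhong, and K. Zhou, *Tractability from overparametrization: The example of the negative perceptron*, arXiv:2110.15824.

[8] A. Montanari and K. Zhou, arXiv:2406.02970; B. Huang, M. Sellke, and N. Sun, arXiv:2608.29416.

[9] D. Gamarnik, *The overlap gap property: a geometric barrier to optimizing over random structures*, arXiv:2109.14409.

[10] B. Huang and M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.

[11] C. Baldassi, A. Braunstein, and R. Zecchina, J. Stat. Mech. (2013) P12013.

[12] V. Chernozhukov, D. Chetverikov, and K. Kato, Ann. Statist. **42**, 1787 (2014).

[13] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

[14] Y. Gordon, Lecture Notes in Math. **1317**, 84 (1988); C. Thrampoulidis, S. Oymak, and B. Hassibi, Proc. Mach. Learn. Res. **40**, 1683 (2015).

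[15] A. Ehrhard, Math. Scand. **53**, 281 (1983); G. Paouris and P. Valettas, Ann. Probab. **46**, 1441 (2018).
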